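# A Sharp Threshold for Chi-Square Comparisons of Many Ground State Success Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two annealing methods are run independently $m$ times on each of $n$ instances. Wang, Wu and Zou (2016) proved that two statistics for comparing the methods are asymptotically normal under the null hypothesis, if the success probabilities stay away from 0 and 1 and $\sqrt n/m\to0$. We construct a corrected arcsine statistic that is asymptotically chi-square under the null hypothesis and noncentral chi-square under all alternatives with probabilities in $[a,1-a]$. Its noncentrality is the squared arcsine distance, and $n$ may be exponential in $m$. For fixed known $a\in(0,1/2)$, we find the exact limit of this property. It is attainable if $\limsup(\log n)/m<2\kappa(a)$, and no statistic has it if $\liminf(\log n)/m>2\kappa(a)$. The constant $\kappa(a)$ is given by an extremal problem for polynomials, and we bound it explicitly. A sharp threshold persists when $a\to0$ with $ma/\log^2m\to\infty$. When $a\le1/4$ and $n,ma\to\infty$, we also give necessary and sufficient conditions for the two original statistics.

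*Key words and phrases:* Arcsine transformation, bias correction, goodness-of-fit, ground state success probability, noncentral chi-square distribution, sharp threshold.

## 1. INTRODUCTION

An annealing method, whether a quantum device or a Monte Carlo algorithm, finds a ground state of an Ising instance only with some probability. To compare two methods, one runs each of them $m$ times on each of $n$ instances and counts the successes. Small approximation errors accumulate over the instances, so it is important to know how large $n$ may be for a given $m$.

Wang, Wu and Zou (2016) summed $n$ single-instance statistics of Wald or arcsine type. Their Theorem 2 states that either sum, centered by $n$ and divided by $\sqrt{2n}$, has a standard normal null limit if the probabilities are bounded away from 0 and 1 and $\sqrt n/m\to0$. The arcsine sum imitates a Gaussian experiment in which its law would be exactly noncentral chi-square, with a noncentrality that measures the distance between the methods. This full law gives power functions and confidence intervals for the distance. It is the relevant law for their data, where the null hypothesis was decisively rejected. We call a statistic *calibrated* if it has this law asymptotically, uniformly over the null hypothesis and the alternatives.

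Under the null hypothesis alone, there are known ways to handle many small samples. Haldane (1940) computed exact conditional moments of Pearson's statistic, and Park (2017) renormalized Cochran's statistic for sparse binomial data. Plunkett and Park (2017) and Cai, Ke and Turner (2023) used bias-corrected estimates of Euclidean distances between multinomial distributions. The arcsine distance is not a polynomial and has no unbiased estimator.

Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) estimated such functionals through unbiased estimates of approximating polynomials. Han, Jiao and Weissman (2016) applied this method to the Hellinger distance, and Jiao and Han (2020) studied Taylor corrections in the binomial model. Koltchinskii and Zhilova (2021) obtained efficient estimators by bias reduction in Gaussian models. The work closest to our lower bound is that of Polyanskiy and Wu (2019), who characterized minimax risks of linear and separable functionals, up to constant factors, by convex duality. To our knowledge, the number of runs needed for calibration has not been determined.

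This paper determines that number up to a factor $1+o(1)$, for probabilities in a known interval $[a,1-a]$ with $ma/\log^2m\to\infty$ and $a\le1/2-1/m$. For fixed $a\le1/4$, the picture is as follows.

| Statistic | Normal null limit | Calibration |
|---|---|---|
| Original arcsine sum | if and only if $n=o(m^2)$ | if and only if $n=o(m)$ |
| Corrected arcsine sum | if $n\le e^{(2\kappa(a)-\varepsilon)m}$ | if $n\le e^{(2\kappa(a)-\varepsilon)m}$ |

No statistic of any form is calibrated if $n\ge e^{(2\kappa(a)+\varepsilon)m}$.

The two bounds match because both reduce to one extremal problem for polynomials. Its solution supplies weights for the Taylor series of the arcsine. Conversely, the differential equation of the squared arcsine turns any accurate estimator into a nearly extremal polynomial.

Section 2 sets up the model, Section 3 presents the statistics and theorems, and Section 4 discusses their limits. The Appendix contains the proofs.

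## 2. A BRIEF STATISTICAL BACKGROUND

### 2.1 Notation

We observe independent counts $X_r\sim\mathrm{Bin}(m,p_r)$ and $Y_r\sim\mathrm{Bin}(m,\tilde p_r)$, $r=1,\dots,n$. All probabilities lie in $[a,1-a]$, where $0<a<1/2$, and we put $b=1-2a$. The null hypothesis is that $p_r=\tilde p_r$ for all $r$. Limits are taken as $m\to\infty$, and both $n$ and $a$ may depend on $m$. Define

$$\Theta=2m\sum_{r=1}^n\big(\arcsin\sqrt{p_r}-\arcsin\sqrt{\tilde p_r}\big)^2 .$$

Write $\chi_n^2(\Theta)$ for a chi-square variable with $n$ degrees of freedom and noncentrality $\Theta$. A sequence of statistics $S$ is **calibrated** if

$$\sup_{p,\tilde p\in[a,1-a]^n}\ \sup_y\big|\Pr(S\le y)-\Pr(\chi_n^2(\Theta)\le y)\big|\to0 .$$

When $n\to\infty$, this says that, uniformly in the probabilities,

$$\frac{S-n-\Theta}{\sqrt{2n+4\Theta}}\ \xrightarrow{d}\ N(0,1).\tag{2.1}$$

The case $\Theta=0$ is the conclusion of Theorem 2 of Wang, Wu and Zou (2016).

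### 2.2 Unbiased Estimation of Polynomials

We use the parameter $x=1-2p\in[-b,b]$. A run is recorded as a spin, equal to $-1$ for success and $+1$ for failure, so its mean is $x$. If $X$ counts the successes in $M$ runs, the average of all products of $j$ distinct spins is the Krawtchouk polynomial

$$K_{j,M}(X)=\binom Mj^{-1}\sum_i(-1)^i\binom Xi\binom{M-X}{j-i},$$

whose mean is $x^j$. A real polynomial $Q=\sum c_jx^j$ of degree at most $M$ therefore has the unbiased estimator $\widehat Q_M=\sum c_jK_{j,M}$. It is the only unbiased estimator that is a function of $X$, and every function of $X$ is of this form. Put

$$\|Q\|_M=\sup_{|x|\le b}\big(E_x\widehat Q_M^2\big)^{1/2},\qquad |Q|_b=\sup_{|x|\le b}|Q(x)| .$$

We abbreviate $\widehat Q_m$ to $\widehat Q$.

## 3. STATISTICAL INFERENCE FOR MANY SUCCESS PROBABILITIES

### 3.1 The Wald and Arcsine Statistics

The single-instance statistics of Wang, Wu and Zou (2016) are

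$$T_r=\frac{m(X_r-Y_r)^2}{X_r(m-X_r)+Y_r(m-Y_r)},\qquad T_{0r}=2m\Big(\arcsin\sqrt{X_r/m}-\arcsin\sqrt{Y_r/m}\Big)^2 .$$

We set $0/0=0$ and $c/0=\infty$ for $c>0$. Let $U=(2n)^{-1/2}\sum_r(T_r-1)$ and $U_0=(2n)^{-1/2}\sum_r(T_{0r}-1)$.

**THEOREM 1.** *Assume that $a\le1/4$, $n\to\infty$ and $ma\to\infty$.*

(i) *$U$ converges to $N(0,1)$ uniformly over the null hypothesis if and only if $\sqrt n/m\to0$ and $\sqrt n\,(1-a)^{2m}\to0$.*

(ii) *$U_0$ converges to $N(0,1)$ uniformly over the null hypothesis if and only if $\sqrt n/(ma)\to0$.*

(iii) *$\sum_rT_{0r}$ is calibrated if and only if $n/(ma)\to0$.*

Thus the probabilities may approach 0 and 1, but the condition $\sqrt n/m\to0$ cannot be relaxed for these statistics. Under alternatives, the approximation for the arcsine sum already fails at $n=m$, the design of the D-Wave experiment.

### 3.2 A Corrected Arcsine Statistic

Call a polynomial $P$ a **filter of order $N$** if

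$$\deg P\le N,\qquad P(1)=1,\qquad\|P\|_N\le1 .$$

The simplest example is $x^N$, which is estimated by a product of $N$ spins. For $i=1,2$, we have $(\arcsin x)^i=\sum_{k\ge0}\alpha_{ik}x^{2k+i}$, where

$$\alpha_{1k}=\frac{\binom{2k}k}{4^k(2k+1)},\qquad\alpha_{2k}=\frac{4^k}{\binom{2k}k(2k+1)(k+1)} .$$

Given a filter $P=\sum c_lx^l$ of order less than $m$, define

$$w_j=\sum_{l>j}c_l,\qquad Q_i(x)=\sum_{k\ge0}w_{2k}\,\alpha_{ik}\,x^{2k+i}.$$

These are finite sums. Such weights are a known device for accelerating series whose terms are moments; see Cohen, Rodriguez Villegas and Zagier (2000). Our statistic is

$$S_P=n+\frac m2\sum_{r=1}^n\Big\{\widehat Q_2(X_r)+\widehat Q_2(Y_r)-2\widehat Q_1(X_r)\widehat Q_1(Y_r)\Big\}.$$

We study it under the assumption

$$ma/\log^2m\to\infty,\qquad a\le1/2-1/m,\tag{3.1}$$

which holds for every fixed $a$ once $m$ is large.

**THEOREM 2.** *Assume (3.1) and fix $\delta\in(0,1/2)$. For each large $m$, let $P$ be a filter of order $N\le(1-\delta)m$ with $|P|_b\le n^{-1/2}e^{-\delta ma}$. Then $S_P$ is calibrated. In particular, the filter $P=x^{\lfloor(1-\delta)m\rfloor}$ gives a calibrated statistic whenever*

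$$\log n\le2(1-2\delta)\,m\log\frac1{1-2a}.\tag{3.2}$$

For this last filter, $Q_1$ and $Q_2$ are Taylor polynomials. The resulting statistic is explicit and does not depend on $a$.

### 3.3 The Critical Number of Runs

Define

$$\beta_N(a)=\min\{|P|_b:\ P\text{ is a filter of order }N\},\qquad m_*(n,a)=\min\{N\ge0:\ \beta_N(a)\le n^{-1/2}\}.$$

The first minimum is a convex program over a compact subset of $\mathbb R^{N+1}$. Without the constraint $\|P\|_N\le1$, it is Chebyshev's problem, which Wu and Yang (2019) used to estimate support sizes. The following is our main result.

**THEOREM 3.** *Assume (3.1) and fix $\varepsilon\in(0,1)$.*

(i) *If $m\ge(1+\varepsilon)m_*(n,a)$ for all large $m$, then $S_P$ is calibrated for a filter $P$ depending only on $m,n,a,\varepsilon$.*

(ii) *If $m\le(1-\varepsilon)m_*(n,a)$ for all large $m$, then no statistic is calibrated. In fact, there is no statistic $S$ for which $(S-n-\Theta)/\sqrt{n+\Theta}$ is bounded in probability uniformly over $p,\tilde p\in[a,1-a]^n$.*

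Above the threshold, the Gaussian power function and the confidence intervals obtained from (2.1) are asymptotically valid as $n\to\infty$. Below it, even their order of accuracy is unattainable. The next theorem locates the threshold.

**THEOREM 4.** *For $0<a<1/2$, the limit $\kappa(a)=\lim_{N\to\infty}N^{-1}\log\{1/\beta_N(a)\}$ exists and satisfies*

$$\log\frac1b<\kappa(a)\le\min\Big\{\operatorname{arcosh}\frac1b,\ \frac92\log\frac1b\Big\}.\tag{3.3}$$

*For every $n\ge1$,*

$$\frac{\log n}{2\kappa(a)}\le m_*(n,a)\le\Big\lceil\frac{\log n}{2\log(1/b)}\Big\rceil .\tag{3.4}$$

*If $a$ is fixed, a calibrated statistic exists when $\limsup(\log n)/m<2\kappa(a)$, and none exists when $\liminf(\log n)/m>2\kappa(a)$.*

By (3.3), an optimal filter strictly improves the exponent in (3.2). The improvement is by a factor of at most $9/2$, and this factor tends to 1 as $a\to1/2$.

## 4. CONCLUDING REMARKS

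For independent runs with probabilities bounded away from 0 and 1, the normal limit of Wang, Wu and Zou (2016) extends, after correction of the statistic, from $o(m^2)$ to exponentially many instances. It also extends from the null hypothesis to all alternatives in the same range of probabilities, and the exponent $2\kappa(a)$ is optimal for this conclusion. The lower bound does not apply to procedures that only control the null rejection probability, such as exact conditional tests.

Several questions remain. We have no closed form for $\kappa(a)$. The optimal filter uses $a$, and we do not know whether one statistic attains the threshold for all $a$. Our threshold does not cover $ma=O(\log^2m)$. The results are asymptotic, and the finite sample behavior of $S_P$ remains to be studied.

## APPENDIX: PROOFS

Positive constants $c,C$ do not depend on $m,n,a$ or the success probabilities, and $m$ is taken large. Write $\varphi=\arcsin$. For spins $s_1,\dots,s_m$ with mean $x\in[-b,b]$, put

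$$v=1-x^2,\qquad\Lambda=mv\ge2ma,\qquad\xi=\Lambda^{-1/2}\sum_{i=1}^m(s_i-x).$$

Each moment of $\xi$ is bounded uniformly over $\Lambda\ge1$. A tilde refers to the second method. Let $D_r=\sqrt m\{\varphi(x_r)-\varphi(\tilde x_r)\}$. Since $2\arcsin\sqrt p=\pi/2-\varphi(1-2p)$, we have $\Theta=\sum_rD_r^2/2$.

We use the inequalities of Markov and Chebyshev (DeVore and Lorentz, 1993). For a polynomial $R$ of degree at most $M$, they give

$$|R'|_b\le\frac{M^2}b|R|_b,\qquad\sup_{|x|\le1}|R(x)|\le e^{M\operatorname{arcosh}(1/b)}|R|_b\le(2/b)^M|R|_b .\tag{A.1}$$

### A.1 Proof of Theorem 1

**LEMMA 1.** *Let $ma\to\infty$, and take any sequence of parameters in $[a,1-a]$. Suppose that $t_r$ is a function of $(X_r,Y_r)$ and that*

$$\max_r\frac{\|t_r-(\xi_r-\tilde\xi_r+D_r)^2/2\|_{L^2}}{1+|D_r|}\to0.\tag{A.2}$$

*Put $\Delta=\sum_r(Et_r-1-D_r^2/2)$. Then the Kolmogorov distance between $\sum_rt_r-\Delta$ and $\chi^2_n(\Theta)$ tends to zero. The same holds for $\sum_rt_r$ if $\Delta=o(\sqrt{n+\Theta})$. When $n\to\infty$, this last condition is also necessary.*

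*Proof.* Couple $\xi_r,\tilde\xi_r$ by quantiles with independent standard normal variables $Z_r,\tilde Z_r$. The central limit theorem and the bounded sixth moments show that the coupling errors tend to zero in $L^4$, uniformly in $r$. The variables $t_r-(Z_r-\tilde Z_r+D_r)^2/2$ are independent. Their sum has mean $\Delta$ and variance $o(n+\Theta)$. Hence

$$\sum_rt_r-\Delta=\chi_n^2(\Theta)+o_P(\sqrt{n+\Theta}).$$

Every subsequence has a further subsequence on which either $n+\Theta\to\infty$ or $(n,\Theta)$ converges. In both cases the standardized chi-square variable has a continuous limit law, which is normal in the first case. The theorems of Slutsky and Pólya give the assertions. ∎

*Part (i).* Consider the pooled statistic

$$V_r=\frac{2m(X_r-Y_r)^2}{(X_r+Y_r)(2m-X_r-Y_r)},\qquad\text{for which}\qquad T_r=\frac{V_r}{1-V_r/(2m)} .$$

Under the null hypothesis and given $X_r+Y_r=k$, the difference $X_r-Y_r$ is a sum of $k$ signs drawn without replacement from $m$ signs of each kind. Its variance is $k(2m-k)/(2m-1)$, so

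$$EV_r-1=\frac1{2m-1}-\frac{2m}{2m-1}\big\{p_r^{2m}+(1-p_r)^{2m}\big\}.\tag{A.3}$$

By Hoeffding (1963), such a sum is at least $u$ in modulus with probability at most $2e^{-u^2/(2k)}$. Applying this to the smaller of $k$ and $2m-k$ gives $\Pr(V_r\ge y)\le2e^{-y/4}$. The denominator of $V_r$ divided by $4m^2p_r(1-p_r)$ tends to 1 in probability. Together with the tail bound, this proves (A.2) for $V_r$.

Suppose that $\sqrt n/m\not\to0$, and take all $p_r=1/2$. Then $\Delta\ge c\sqrt n$ along a subsequence. Since $T_r\ge V_r$, Lemma 1 shows that $\Pr(U\le0)$ does not tend to $1/2$.

Suppose instead that $\sqrt n/m\to0$. With probability at least $1-2ne^{-m/4}\to1$, all $V_r\le m$, and then $0\le T_r-V_r\le V_r^2/m$. Hence $\sum_r(T_r-V_r)=o_P(\sqrt n)$. By Lemma 1 and (A.3), uniform normality is now equivalent to $\sqrt n(1-a)^{2m}\to0$.

*Parts (ii) and (iii).* Let $W=\sqrt m\{\varphi(1-2X/m)-\varphi(x)\}$. Then

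$$W=\xi+\frac{x\xi^2}{2\sqrt\Lambda}+\frac{(1+2x^2)\xi^3}{6\Lambda}+O(\xi^4\Lambda^{-3/2}).$$

For $|\xi|\le\sqrt\Lambda/4$, this is Taylor's formula. For larger $|\xi|$, it follows from $|W|\le2|\xi|$. To see this bound, integrate $\varphi'$ and use $1-\{x+u(y-x)\}^2\ge(1-u)v$ for $u\in[0,1]$ and $|y|\le1$.

Since $E\xi^3=-2x/\sqrt\Lambda$ and $E\xi^4=3+O(1/\Lambda)$, we obtain $\|W-\xi\|_{L^4}=O(\Lambda^{-1/2})$ and

$$EW=\frac x{2\sqrt\Lambda}+O(\Lambda^{-3/2}),\qquad\operatorname{Var}W=1+\frac{2+x^2}{2\Lambda}+O(\Lambda^{-3/2}).$$

Thus $T_{0r}=(W_r-\tilde W_r+D_r)^2/2$ satisfies (A.2). Under the null hypothesis, $\Delta=\sum_r(\operatorname{Var}W_r-1)$. This is positive, and its supremum is of exact order $n/(ma)$. Part (ii) follows.

In general,

$$\Delta=\sum_rD_r(EW_r-E\tilde W_r)+O\Big(\frac n{ma}\Big)=O\Big(\sqrt{\frac{n\Theta}{ma}}+\frac n{ma}\Big),$$

so $n=o(ma)$ suffices for calibration. If all $x_r=b\ge1/2$ and all $\tilde x_r=0$, then $D_r\asymp\sqrt m$ and $\Delta/\sqrt{n+\Theta}\ge c\sqrt{n/(ma)}$. This proves necessity. ∎

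### A.2 Proof of Theorem 2

Fix $x$, and let $H_{j,M}$ be the average of all products of $j$ distinct centered spins among $s_1-x,\dots,s_M-x$. Under $x$, these variables are orthogonal, with second moments $v^j/\binom Mj$. Under another parameter $y$, their means are $(y-x)^j$. For $Q(y)=\sum_{j\le M}q_j(y-x)^j$, we therefore have the Hoeffding decomposition

$$\widehat Q_M=\sum_jq_jH_{j,M},\qquad E_x\widehat Q_M^2=\sum_jq_j^2v^j\Big/\binom Mj .\tag{A.4}$$

**LEMMA 2.** *Let $\deg Q\le M$ and $\deg R\le M'$.*

(a) $\|QR\|_{M+M'}\le\|Q\|_M\|R\|_{M'}$.

(b) $\|Q(\theta\,\cdot)\|_M\le\|Q\|_M$ *for $|\theta|\le1$.*

(c) $\|Q'\|_M\le Ma^{-1/2}\|Q\|_M$.

(d) *If $Q(y)=(1-y)R(y)$, then $\|R\|_M\le(M+1)\|Q\|_M/(2a)$.*

*Proof.* For (a), multiply the estimators computed from two disjoint samples. For (b), multiply each spin by an independent sign of mean $\theta$, and apply $\widehat Q_M$ to the new spins, whose mean is $\theta x\in[-b,b]$. In each case we obtain an unbiased estimator obeying the stated bound. Conditioning on the total count does not increase its second moment.

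Part (c) follows from (A.4), since $v\ge a$ and $(j+1)^2\binom M{j+1}/\binom Mj\le M^2$.

For (d), put $d=1-x\ge2a$, and let $r_j$ be the Taylor coefficients of $R$ at $x$. From $q_j=dr_j-r_{j-1}$ and $Q(1)=0$,

$$d^{j+1}r_j=\sum_{i\le j}q_id^i=-\sum_{i>j}q_id^i .$$

The weights $\omega_j=v^jd^{-2j}/\binom Mj$ have increasing successive ratios. So either $\omega_j\le\omega_i$ for all $i\le j$, or $\omega_j\le\omega_i$ for all $i>j$. Apply the Cauchy–Schwarz inequality to the corresponding sum to get

$$d^2r_j^2v^j\Big/\binom Mj\le(M+1)\sum_iq_i^2d^{2i}\omega_i\le(M+1)\|Q\|_M^2 .$$

Summing over $j$ proves (d). ∎

**LEMMA 3.** *Assume (3.1). Let $F$ be $\varphi$ or $\varphi^2$, let $\deg Q\le m$, and suppose that $|Q-F|_b\le\eta$, where $\eta\ge e^{-m^2}$. Then $|(Q-F)^{(j)}|_b/j!\le3m^{9j}\eta$ for all $j\ge0$.*

*Proof.* Let $F_*$ be the Taylor polynomial of $F$ at zero of degree $m^4$. The coefficients of $F$ are nonnegative with sum less than 3, and $a\ge1/m$. Hence $|F-F_*|\le3e^{-m^3}\le\eta$ on the complex disc $|z|\le1-a$. Cauchy's estimate on discs of radius $a$ gives $|(F-F_*)^{(j)}|_b/j!\le m^j\eta$. Since $b\ge2/m$, (A.1) gives $|(Q-F_*)^{(j)}|_b\le2m^{9j}\eta$. ∎

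*Step 1: Bias and a crude second moment.* Let $u_1,u_2$ be independent and uniform on $[0,1]$. Put $\theta_1=u_1\cos(\pi u_2)$ and $\theta_2=\pm\{u_1(1-u_2^2)\}^{1/2}$, with an independent fair sign. These variables are symmetric and lie in $[-1,1]$. By Wallis' integrals, $E\theta_i^{2k}=\alpha_{ik}$. Since $\sum_jw_jy^j=\{1-P(y)\}/(1-y)$,

$$\varphi(x)^i=x^iE\frac1{1-\theta_ix},\qquad Q_i(x)=x^iE\frac{1-P(\theta_ix)}{1-\theta_ix}.$$

Using $\|1-P\|_N\le2$, parts (d), (b) and (a) of Lemma 2, and Minkowski's inequality, we obtain

$$|Q_i-\varphi^i|_b\le\frac{|P|_b}{2a}\le mn^{-1/2}e^{-\delta ma},\qquad\|Q_i\|_{N+2}\le\frac{N+1}a\le m^2 .\tag{A.5}$$

Write $S_P=\sum_rt_r$, where $t_r=1+\frac m2\{\widehat Q_2(X_r)+\widehat Q_2(Y_r)-2\widehat Q_1(X_r)\widehat Q_1(Y_r)\}$. Independence and (A.5) give

$$|\Delta|\le Cm^2\sqrt n\,e^{-\delta ma}=o(\sqrt n).\tag{A.6}$$

*Step 2: Local expansion.* Fix $x\in[-b,b]$ and define the polynomials

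$$R_1=\sqrt m\,\{Q_1-\varphi(x)\},\qquad R_2=m\{Q_2-2\varphi(x)Q_1+\varphi(x)^2\}.$$

They approximate $G_1=\sqrt m\{\varphi-\varphi(x)\}$ and $G_2=G_1^2$. We claim that, under $x$,

$$\|\widehat R_1-\xi\|_{L^2}+\|\widehat R_2-(\xi^2-1)\|_{L^2}\le C(ma)^{-1/2}.\tag{A.7}$$

Expand $\widehat R_i$ by (A.4), and put $J=\lceil14\delta^{-1}\log m\rceil$. We have $\|R_i\|_{N+2}\le Cm^3$ and $\binom{N+2}j/\binom mj\le(1-\delta/2)^j$. The terms with $j>J$ therefore have total second moment at most $Cm^6(1-\delta/2)^J\le C/m$.

For $j\le J$, replace the Taylor coefficients of $R_i$ at $x$ by those of $G_i$, denoted by $g_{ij}$. Lemma 3, with $\eta=me^{-\delta ma}$, bounds the resulting $L^2$ error by

$$C(J+1)m^{9J+2}e^{-\delta ma}.$$

This is $o(1/m)$ by (3.1).

On the complex disc $|y-x|\le v/4$, we have $|1-y^2|\ge v/4$ and hence $|G_1(y)|\le\sqrt\Lambda$. Cauchy's estimate gives $|g_{ij}|\le\Lambda^{i/2}(4/v)^j$. Since $\binom mj\ge(m/j)^j$ and $16J\le\Lambda/2$,

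$$\sum_{i<j\le J}g_{ij}^2v^j\Big/\binom mj\le\sum_{i<j\le J}\Lambda^i\Big(\frac{16j}\Lambda\Big)^j\le\frac1\Lambda\sum_{j>i}(16j)^{i+1}2^{-(j-i-1)}\le\frac C\Lambda .$$

As $g_{ij}=0$ for $j<i$, only the terms $j=i$ remain. The identity $(s-x)^2=v-2x(s-x)$ for a spin $s$ gives

$$g_{11}H_{1,m}=\xi,\qquad g_{22}H_{2,m}=\frac m{m-1}\Big(\xi^2-1+\frac{2x\xi}{\sqrt\Lambda}\Big).$$

This proves (A.7).

*Step 3: Conclusion.* For instance $r$, let $A,B$ be $\widehat R_1,\widehat R_2$ for the first method, and let $\tilde A,\tilde B$ be those for the second. Expanding gives the exact identity

$$2t_r=2+B+\tilde B-2A\tilde A+2D_r(A-\tilde A)+D_r^2 .$$

By (A.7) and the independence of the two samples,

$$\|t_r-(\xi_r-\tilde\xi_r+D_r)^2/2\|_{L^2}\le C(1+|D_r|)(ma)^{-1/2}.$$

Lemma 1 and (A.6) apply along every sequence of parameters, so $S_P$ is calibrated.

Finally, under (3.2), the filter $x^{\lfloor(1-\delta)m\rfloor}$ satisfies $\sqrt n\,|P|_b\le b^{\delta m-1}\le e^{-\delta ma}$ once $\delta m\ge2$. ∎

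### A.3 Proof of Theorem 3

*Part (i).* Put $\delta=\varepsilon/(3+3\varepsilon)$, so that $m_*\le(1-3\delta)m$. Let $P_*$ attain $\beta_{m_*}(a)$, and take $P=x^{\lceil\delta m\rceil}P_*$. By Lemma 2(a), this is a filter of order at most $(1-\delta)m$. Moreover, $|P|_b\le n^{-1/2}e^{-2\delta ma}$. Theorem 2 applies.

*Part (ii).* Suppose that $(S-n-\Theta)/\sqrt{n+\Theta}$ is uniformly bounded in probability. We show that $m_*\le m+o(m)$, which contradicts the hypothesis.

*Step 1: From $n$ instances to one.* This step follows the duality argument of Polyanskiy and Wu (2019). Write $\mu f=\int f\,d\mu$. Take all $\tilde p_r=1/2$, so that $\Theta=\frac m2\sum_r\varphi(x_r)^2\le2mn$. Draw the $x_r$ independently from a probability measure $\mu$ on $[-b,b]$. By the assumption on $S$ and the boundedness of $\varphi^2$, there is a constant $C_0$, independent of $\mu$, such that

$$\Pr\Big(\Big|\frac{2(S-n)}{mn}-\mu\varphi^2\Big|\le C_0n^{-1/2}\Big)\ge\frac34 .\tag{A.8}$$

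Define

$$\rho=\inf_{\deg Q\le m}\big\{|Q-\varphi^2|_b+n^{-1/2}\|Q\|_m\big\},\qquad\mathcal N_\mu(Q)=\Big(\int E_x\widehat Q^2\,d\mu(x)\Big)^{1/2}.$$

The expression in braces is the maximum of

$$\sigma(\varphi^2-Q)+n^{-1/2}\mathcal N_\mu(Q)\tag{A.9}$$

over signed measures $\sigma$ of total variation at most 1 and probability measures $\mu$, both on $[-b,b]$. This function is convex and continuous in $Q$. It is concave and weak-* continuous in $(\sigma,\mu)$, which ranges over a compact convex set. Under these conditions, the minimax theorem of Sion (1958) permits exchanging the infimum and the maximum. Hence there is one pair $(\sigma,\mu)$ for which (A.9) is at least $\rho$ for every $Q$.

Taking $Q=0$, and then large positive and negative multiples of an arbitrary $Q$, gives

$$\sigma\varphi^2\ge\rho,\qquad|\sigma Q|\le n^{-1/2}\mathcal N_\mu(Q).$$

In particular, $|\sigma1|\le n^{-1/2}$. The measure $\nu=\sigma-(\sigma1)\mu$ has total mass zero and satisfies

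$$\nu\varphi^2\ge\rho-3n^{-1/2},\qquad|\nu Q|\le2n^{-1/2}\mathcal N_\mu(Q).$$

Its positive and negative parts $\nu_\pm$ have a common mass $\tau\le1$. Define the priors $\mu_\pm=\nu_\pm/10+(1-\tau/10)\mu$.

Every function of a count is some $\widehat Q$, and $\mu_-\ge0.9\mu$. So the chi-square divergence between the two induced laws of one count is

$$\sup_{Q\ne0}\frac{(\nu Q/10)^2}{\mathcal N_{\mu_-}(Q)^2}\le\frac2{45n}.$$

For the full data it is at most $e^{2/45}-1$, and the total variation distance is less than $1/2$. The two events in (A.8) for $\mu_+$ and $\mu_-$ therefore cannot be disjoint. Consequently $\nu\varphi^2\le20C_0n^{-1/2}$ and $\rho\le Cn^{-1/2}$. Thus there is a polynomial $Q$ of degree at most $m$ with

$$|Q-\varphi^2|_b\le Cn^{-1/2},\qquad\|Q\|_m\le C .$$

*Step 2: From an estimator to a filter.* The function $F=\varphi^2$ satisfies $(1-x^2)F''-xF'=2$. Consider the residual

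$$R=2-(1-x^2)Q''+xQ',$$

a polynomial of degree at most $m$. Put $\eta=\max\{Cn^{-1/2},e^{-m^2}\}$. Lemma 3 and parts (a) and (c) of Lemma 2 give

$$|R|_b\le Cm^{18}\eta,\qquad\|R\|_{m+2}\le Cm^3 .$$

On the other hand,

$$\int_{-1}^1\frac{2-R(x)}{\sqrt{1-x^2}}\,dx=\Big[\sqrt{1-x^2}\,Q'(x)\Big]_{-1}^1=0,$$

so $R(x_0)=2$ for some $x_0\in[-1,1]$. By (A.1) and $b\ge2/m$, it follows that $|R|_b\ge2m^{-m}$. This excludes $\eta=e^{-m^2}$ for large $m$, so $\eta=Cn^{-1/2}$.

Let $k=\lceil20a^{-1}\log m\rceil$, and define

$$P(x)=\frac{R(x_0x)}2\Big(\frac{1+x}2\Big)^k .$$

Then $P(1)=1$. The polynomial $(1+x)/2$ is estimated by the indicator of a failure, so $\|(1+x)/2\|_1=\sqrt{1-a}$. Parts (a) and (b) of Lemma 2 yield

$$\|P\|_{m+2+k}\le Cm^3(1-a)^{k/2}\le1 .$$

Also, $|P|_b\le Cm^{18}(1-a)^kn^{-1/2}\le n^{-1/2}$. Hence $m_*\le m+2+k$, and $k=o(m)$ by (3.1). ∎

### A.4 Proof of Theorem 4

Lemma 2(a) gives $\beta_{N+N'}\le\beta_N\beta_{N'}$. The filter $x^N$ and (A.1) give

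$$e^{-N\operatorname{arcosh}(1/b)}\le\beta_N\le b^N .$$

By Fekete's lemma on superadditive sequences, $\kappa(a)$ exists and equals $\sup_{N\ge1}N^{-1}\log(1/\beta_N)$. In particular, $\beta_N\ge e^{-N\kappa(a)}$. This proves (3.4) and the first upper bound in (3.3).

For the strict lower bound, put $h=b^2/2$ and $P(x)=x^2-h(1-x)^2/4$. Its estimator from two runs takes the values $1,-1,1-h$, so $P$ is a filter of order 2. On $[-b,b]$, we have $-h\le P\le b^2-ha^2$. Hence $\beta_2<b^2$ and $\kappa(a)>\log(1/b)$.

For the second upper bound, we may assume that $a\le1/4$, since otherwise $\operatorname{arcosh}(1/b)\le2\log(1/b)$. Let $P$ be a filter of order $N$, let $\gamma=a/(1-a)$, and put

$$G(z)=\sum_{k=0}^N\widehat P_N(k)\binom Nk(3\gamma z)^k,\qquad L=(1+3\gamma)^N .$$

Then $G(0)=P(1)=1$. Odds in $[\gamma,3\gamma]$ correspond to probabilities in $[a,1/2]$. Therefore $|G|\le L|P|_b$ on $[1/3,1]$. Since $E|\widehat P_N|\le1$ at odds $3\gamma$, we also have $|G|\le L$ on the unit circle.

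The map $z\mapsto\{z/(1+z)^2-3/16\}^{1/2}$ takes the unit disc slit along $[1/3,1)$ onto the upper half-plane. It sends $0$ to $i\sqrt3/4$ and the slit to $(-1/4,1/4)$. This interval subtends the angle $\pi/3$, so the slit has harmonic measure $1/3$ at $0$. The two-constants theorem (Ransford, 1995) bounds $\log|G(0)|$ by the average of the logarithms of the boundary bounds under harmonic measure. Thus $1\le L|P|_b^{1/3}$. Since $1+3\gamma\le(1-a)^{-3}\le b^{-3/2}$, we obtain $\beta_N\ge b^{9N/2}$. This completes (3.3).

Finally, fix $a$. If $\log n\le2\kappa(a)(1-2\varepsilon)m$ for some $\varepsilon>0$ and all large $m$, then eventually $\beta_{\lfloor(1-\varepsilon)m\rfloor}\le n^{-1/2}$, so $m_*\le(1-\varepsilon)m$. If instead $\log n\ge2\kappa(a)(1+\varepsilon)m$, then (3.4) gives $m_*\ge(1+\varepsilon)m$. Theorem 3 applies in both cases. ∎
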